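# On the Recession Cone and the Complexity of Connectedness in Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoa, Phuong and Yen (2005) asked whether the solution sets of a linear fractional vector optimization problem with $m$ criteria have at most $m$ components. They approached the question through feasible sets whose recession cone is generated by one vector. We prove the estimate for these feasible sets and study what happens when generators are added. For rational problems in which every efficient value is attained on a bounded set, deciding connectedness of the efficient solution set is polynomial for one generator, NP-complete for two, and PSPACE-complete for three (with any fixed $m\geqslant12$). Without this boundedness assumption and without restriction on the cone, the question is coNP-complete for $m=2$ and PSPACE-complete for every fixed $m\geqslant3$. Two criteria in $n\geqslant 2$ variables can produce $2^{n-2}+1$ components, so the estimate fails in general.

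## 1. Introduction

In a *linear fractional vector optimization problem* (LFVO problem), one minimizes $m$ ratios of affine functions simultaneously over a polyhedral convex set $D\subset\mathbb R^n$. Let $E$ and $E^w$ denote the efficient and the weakly efficient solution sets. Their connectedness determines whether one can pass continuously between solutions without losing optimality.

Both sets are connected when $D$ is bounded [7, 20]. For convex polynomial problems, the weakly efficient set is connected even without boundedness [11]. Ratios behave differently. Choo and Atkins [7] found an LFVO problem with two components, and problems with $m$ criteria and $m$ components were constructed in [12]. Writing $\chi$ for the number of components, Hoa, Phuong and Yen [13] asked whether

$$\chi(E)\leqslant m,\qquad \chi(E^w)\leqslant m. \tag{1.1}$$

They represented both sets as images of the *basic multifunction* $F$, and proved that $\chi(\operatorname{dom}F)\leqslant m$ when the recession cone $0^+D$ is generated by one vector. They also showed that $F$ can map a line segment onto a disconnected set, so (1.1) did not follow even in this case.

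The number of components is now known to be finite [14], and at most $2\cdot3^{2m+2n+3r+1}$ for $r$ constraints (see [10, Remark 2.2]). Hieu [10] disproved the analogue of (1.1) for monotone affine vector variational inequalities, and noted that the question for LFVO problems remained unresolved.

We show that the parameter singled out in [13], the number of generators of $0^+D$, governs the difficulty of connectedness. For one generator we prove (1.1) with no further assumption. We then consider problems with rational data satisfying

**(H)** for every $x\in E$, the set of feasible points having the same objective values as $x$ is bounded.

For these problems we obtain the following trichotomy.

| Generators of $0^+D$ | Deciding whether $E$ is connected |
|---|---|
| one | polynomial time (Theorem 3.1) |
| two | NP-complete, already for $m=4$ (Theorem 5.1) |
| three | PSPACE-complete for each fixed $m\geqslant12$ (Theorem 6.1) |

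The last line also holds for $E^w$, and also without (H). If neither (H) nor a restriction on the cone is imposed, connectedness of each of $E$, $E^w$ and $\operatorname{dom}F$ is coNP-complete for $m=2$ and PSPACE-complete for each fixed $m\geqslant3$ (Theorem 7.1). A simple case of that construction disproves (1.1).

PSPACE-hardness of connectivity questions for general semialgebraic sets goes back to Reif [16]. In our setting the only nonlinearity comes from a fixed number of ratios. The reductions use three known devices: large shadows of Klee–Minty cubes [9], linear descriptions of Boolean circuits [19], and permutation programs of width five [3, 5]. Hard problems have been encoded along long simplex paths before; see, for example, [8].

Sec. 2 collects the tools, and Sec. 3 treats one generator. Sec. 4 describes the polytopes used in the reductions. Secs. 5 and 6 treat two and three generators, Sec. 7 deals with few criteria, and Sec. 8 contains some remarks.

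Inequalities between vectors are componentwise, and $e^i$ is the $i$-th unit vector. We put $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$ and write $\operatorname{ri}\Lambda$ for its relative interior. The empty set counts as connected. For complexity classes and their standard complete problems, see [2].

## 2. Preliminaries

Consider the problem

$$\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in D=\{x:Cx\leqslant d\},$$

where $D\neq\emptyset$ and $f_i=N_i/L_i$, with $N_i(x)=a_i^Tx+\alpha_i$ and $L_i(x)=b_i^Tx+\beta_i$. The denominators do not vanish on $D$, so we may assume that they are positive there. Then $b_i^Tv\geqslant0$ for all $v\in0^+D=\{v:Cv\leqslant0\}$.

A point $x\in D$ belongs to $E$ if no $y\in D$ satisfies $f(y)\leqslant f(x)$ and $f(y)\ne f(x)$. It belongs to $E^w$ if no $y\in D$ satisfies $f(y)<f(x)$. Put

$$G_i(x,v)=L_i(x)a_i^Tv-N_i(x)b_i^Tv,\qquad G_\lambda(x,v)=\sum_i\lambda_iG_i(x,v)=\langle M(\lambda)x+q(\lambda),v\rangle .$$

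Here $M(\lambda)$ is skew-symmetric, and $M,q$ are linear in $\lambda$. Whenever $x,x+\rho v\in D$,

$$f_i(x+\rho v)-f_i(x)=\frac{\rho\,G_i(x,v)}{L_i(x)L_i(x+\rho v)}. \tag{2.1}$$

The *basic multifunction* is defined for $\lambda\in\Lambda$ by

$$F(\lambda)=\{x\in D:G_\lambda(x,y-x)\geqslant0\ \text{ for all }y\in D\},$$

and $\operatorname{dom}F=\{\lambda:F(\lambda)\neq\emptyset\}$. The graph of $F$ is closed. By the Lagrange multiplier rule, $x\in F(\lambda)$ if and only if there is $\mu\geqslant0$ with

$$Cx\leqslant d,\qquad M(\lambda)x+q(\lambda)+C^T\mu=0,\qquad d^T\mu+q(\lambda)^Tx=0. \tag{2.2}$$

The last equation is complementary slackness, rewritten by means of $x^TM(\lambda)x=0$. In particular, $F(\lambda)$ is convex.

**Theorem 2.1** (see [15, 20]). *One has $E=F(\operatorname{ri}\Lambda)$ and $E^w=F(\Lambda)$. If $D$ is bounded, then $E$ is nonempty and connected.*

**Definition 2.1.** *The section at $x\in D$ is $S(x)=\{y\in D:f(y)\leqslant f(x)\}$. A set $T\subset D$ is a lower set if $S(x)\subset T$ for all $x\in T$. The set of points with bounded section is denoted by $B$.*

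Thus (H) says that $E\subset B$. Note that

$$0^+S(x)=\{v\in0^+D:G_i(x,v)\leqslant0\ \text{ for all } i\}. \tag{2.3}$$

Every bounded section contains an efficient point, and $S(x)\subset E^w$ whenever $x\in E^w$. The next lemma localizes Theorem 2.1.

**Lemma 2.1.** (i) *Let $T$ be a nonempty polyhedral convex lower set. If some bounded set meets $S(x)$ for every $x\in T$, then $E\cap T$ is nonempty and connected.*

(ii) *Each component of $B$ has a nonempty connected intersection with $E$. Hence $\chi(E)=\chi(B)$ under* (H).

*Proof.* (i) If a box $X$ contains the bounded set, then the efficient set of $f$ on $T\cap X$ is $E\cap T\cap X$. These sets are nonempty and connected by Theorem 2.1, and they increase to $E\cap T$.

(ii) Let $T$ be a component of $B$ and let $x\in T$. By (2.3) and compactness of the unit sphere, the set

$$P_x=\{y\in D:f_i(y)\leqslant f_i(x)+\eta\ \text{ for all }i\}$$

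is bounded for small $\eta>0$. It is a convex lower set, so it lies in $B$ and hence in $T$. It is also a neighborhood of $x$ in $D$. By (i), $E\cap P_x$ is connected, and every nonempty intersection $P_x\cap P_{x'}$ meets $E$. Since $T$ is connected, any two of the sets $P_x$ are linked by a finite chain of intersecting ones. Hence $E\cap T$ is connected. ∎

In complexity statements the data are rational, and (H), when imposed, is a promise about the input. We use two facts on first-order formulae over the reals with rational coefficients.

**(R1)** For a fixed number of variables, one can in polynomial time decide a sentence, and partition the set defined by a formula into explicitly described connected semialgebraic cells [4, Chapter 11].

**(R2)** Sentences with a fixed number of quantifier blocks can be decided in polynomial space [17].

Consider a linear system whose coefficients are affine in a fixed number of parameters $\vartheta$, written in the standard form $H(\vartheta)z=e(\vartheta)$, $z\geqslant0$. A *basis* is a choice of a square submatrix of $H$, possibly empty. It is *feasible at* $\vartheta$ if the submatrix is nonsingular and the associated basic vector solves the whole system. The system is solvable exactly when some basis is feasible. By Cramer's rule, the parameter set on which a given basis is feasible has a semialgebraic description computable in polynomial time. On this set the basic solution is continuous.

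**Lemma 2.2.** *For fixed $m$, connectedness of each of $E$, $E^w$ and $\operatorname{dom}F$ can be decided in polynomial space.*

*Proof.* For each basis of (2.2), use (R1) to partition its feasibility set in $\Lambda$ into connected cells $U$. On $U$ the multifunction $F$ has convex values and a continuous selection, so $F(U)$ is connected. These finitely many sets cover $E^w$ and have names of polynomial length.

Join two of them if one meets the closure of the other. Then $E^w$ is connected exactly when this graph is. Adjacency is expressed by a sentence of polynomial length with three quantifier blocks, so (R2) and Savitch's theorem give the result. For $E$, replace $\Lambda$ by $\operatorname{ri}\Lambda$. For $\operatorname{dom}F$, use the cells themselves. ∎

## 3. Recession Cones with One Generator

**Theorem 3.1.** *Suppose that $0^+D=\operatorname{cone}\{v\}$ with $v\ne0$. Then:*

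(i) *$\chi(E)\leqslant m$.*

(ii) *Each component of $E^w$ contains a minimizer of some $f_i$ on $D$, and $\chi(E^w)\leqslant m$.*

(iii) *Under* (H), *$\chi(E)$ can be computed in polynomial time.*

Put $g_i(x)=G_i(x,v)=L_i(x)\big(a_i^Tv-f_i(x)b_i^Tv\big)$, and

$$B_i=\{x\in D:g_i(x)>0\},\qquad S_0=\{x\in D:g(x)\geqslant0\}.$$

These are convex lower sets. By (2.3), $B=\bigcup_iB_i$. By (2.1), an efficient point outside $B$ satisfies $g(x)=0$. Hence

$$E=(E\cap B)\cup(E\cap S_0). \tag{3.1}$$

Let $D_0$ be the set of $x\in D$ such that $x-\rho v\notin D$ for all $\rho>0$. It is bounded, because $D$ is the sum of a polytope and $\operatorname{cone}\{v\}$. Moving a point of $S_0$ along $-v$ to $D_0$ increases no criterion. Therefore $E\cap S_0$ is connected by Lemma 2.1(i).

This already gives $\chi(E)\leqslant m+1$. The extra piece may consist of half-lines on which $f$ is constant. Such a half-line also occurs in the counterexample of [13, Sec. 4]. The next lemma attaches this piece to the others when necessary.

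**Lemma 3.1.** *Suppose that $b_i^Tv>0$ for all $i$, and that $g(z)=0$ for some $z\in D$. Number the criteria so that $L_i(z)/b_i^Tv$ is nondecreasing in $i$. For $1\leqslant l<m$, put*

$$T_l=\{x\in D:g_i(x)\geqslant0\ \text{ for } i\leqslant l\}.$$

*If $g_i\leqslant0$ on $T_l$ for every $i>l$, then $E\cap T_l$ is connected.*

*Proof.* Subtracting constants from the criteria and rescaling the fractions, we may assume that $a_i^Tv=0$ and $b_i^Tv=1$. Then $g_i=-N_i$.

Put $z^*=z-L_l(z)v$. We have $N_i(z^*)=0$ for all $i$. The number $L_i(z^*)=L_i(z)-L_l(z)$ is nonpositive for $i\leqslant l$ and nonnegative for $i>l$. Also $z^*\notin D$, since $L_l(z^*)=0$.

Given $x\in T_l$, let $x'=(1-\tau)x+\tau z^*$, with $0\leqslant\tau<1$, be the last point of $[x,z^*]$ in $D$. Since $N_i(x)L_i(z^*)\geqslant0$ for every $i$,

$$f_i(x')=\frac{N_i(x)}{L_i(x)+\frac{\tau}{1-\tau}L_i(z^*)}\leqslant f_i(x).$$

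Some constraint $C_jx\leqslant d_j$ is active at $x'$ and violated at $z^*$. As $z$ satisfies it, $C_jv<0$. Hence $x'\in D_0$, and Lemma 2.1(i) applies. ∎

*Proof of Theorem 3.1.* The case $m=1$ is trivial, so let $m\geqslant2$.

(i) Suppose that $\chi(E)>m$. By (3.1) and Lemma 2.1(ii), the sets $B_i$ are nonempty and pairwise disjoint, and $E\cap S_0$ is a component of $E$ that misses $B$. Take $z$ in this component, so that $g(z)=0$. If $b_i^Tv=0$, then $g_i$ has constant sign on $D$, which is impossible since $B_i\neq\emptyset$. Thus all $b_i^Tv$ are positive.

Number the criteria as in Lemma 3.1. The set $T_1$ is the closure of $B_1$, so it misses the relatively open sets $B_2,\dots,B_m$. Hence $E\cap T_1$ is connected. But it contains both $z$ and an efficient point of $B_1$, a contradiction.

(ii) The minimizers of each $f_i$ form a convex subset of $E^w$, so it suffices to prove the first assertion. We use induction on $m$. Let $x\in E^w$. If $x$ is weakly efficient for a proper subfamily of the criteria, the induction hypothesis applies, because the weakly efficient set of a subfamily lies in $E^w$. Assume that it is not. Then $x\in E$ by Theorem 2.1.

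If $y\in B_i$, the set $\{y'\in D:f_i(y')\leqslant f_i(y)\}$ is bounded and lies in $B_i$. Thus each nonempty $B_i$ contains an efficient minimizer of $f_i$. By Lemma 2.1(ii), we are done if the component of $x$ in $E$ meets $B$. This happens if $x\in B$, or if $x\in S_0$ and $S_0$ meets $B$.

In the remaining case, $x\in S_0$ and $g\equiv0$ on $S_0$. Let $I=\{i:b_i^Tv>0\}$. For $i\notin I$, the equality $g_i(x)=0$ gives $g_i\equiv0$.

If $I=\emptyset$, then $S_0=D$, so $E$ is connected. Moreover, $f$ is constant along $v$, so $f(D)$ is compact and $E$ contains a minimizer of $f_1$.

If $I\neq\emptyset$, then $S_0=\{y\in D:f_i(y)\leqslant f_i(x),\ i\in I\}$, and these $f_i$ are constant on $S_0$. So $x$ is efficient for the subfamily $I$, which forces $I=\{1,\dots,m\}$. Apply Lemma 3.1 with $z=x$ and $l=m-1$. Its hypothesis holds because $x$ is efficient. Since $x$ is not weakly efficient for the first $m-1$ criteria, the lower set $T_{m-1}$ meets $B$. Hence the connected set $E\cap T_{m-1}$ contains $x$ and meets $B$.

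(iii) By Lemma 2.1(ii), $\chi(E)$ is the number of components of the intersection graph of the nonempty sets $B_i$. This graph is found by linear programming. ∎

*Example 3.1.* Let $D=\Lambda\times[1,\infty)$ and $f_i(y,s)=(2/3-y_i)/s$. If all $y_i<2/3$, increasing $s$ improves every criterion. So $E^w$ is covered by the disjoint closed sets $\{y_i\geqslant2/3\}$. The $i$-th set contains the unique minimizer $(e^i,1)$ of $f_i$. Thus both bounds in Theorem 3.1 are attained.

## 4. Boolean Circuits on a Klee–Minty Cube

Fix $\ell\geqslant1$, put $y_0=0$, and define

$$K=\{y\in\mathbb R^\ell:|y_j|\leqslant y_{j-1}+2^{j-1},\ j=1,\dots,\ell\},$$

$$p(y)=y_\ell+2^\ell,\qquad h(y)=\sum_{j=1}^{\ell+1}\big(2^jy_{j-1}+4^{j-1}\big),\qquad Z=\{1,3,\dots,2^{\ell+1}-1\}.$$

The following lemma is a convenient form of the fact that all vertices of a Klee–Minty cube appear in one planar shadow [9].

**Lemma 4.1.** *The set $K$ is a polytope whose vertices can be labeled $y^\nu$, $\nu\in Z$, so that $p(y^\nu)=\nu$ and $h(y^\nu)=\nu^2$. The sign vectors of $y^\nu$ and $y^{\nu+2}$ differ in exactly one position.*

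*Proof.* By induction, $|y_j|\leqslant2^j-1$ and $y_{j-1}+2^{j-1}\geqslant1$ on $K$. So the vertices are given by the choices $y_j=\pm(y_{j-1}+2^{j-1})$. As the first $j$ signs vary, $y_j$ runs once through the odd integers in $(-2^j,2^j)$. Summing the identities $y_j^2-y_{j-1}^2=2^jy_{j-1}+4^{j-1}$ gives $h=p^2$ at each vertex.

Suppose that the last coordinates of two vertices differ by $2$. If their signs differ, they are $\pm1$, and all earlier coordinates agree. Otherwise the preceding coordinates differ by $2$, and induction applies. ∎

The *code* of $\nu$ is the Boolean string $\sigma(\nu)$ with $\sigma_j(\nu)=1$ exactly when $y^\nu_j>0$. A number and its code are computable from each other in polynomial time. Introduce real variables $\sigma_j$ subject to

$$0\leqslant\sigma_j\leqslant1,\qquad 1-\Delta_j^-\leqslant\sigma_j\leqslant\Delta_j^+,\qquad\text{where }\ \Delta_j^\pm=y_{j-1}+2^{j-1}\pm y_j. \tag{4.1}$$

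Our circuits consist of NAND gates and constants. To *attach* a circuit to variables with values in $[0,1]$, we add, in the usual way (cf. [19]), one variable $o$ for each gate. If $o',o''$ are the inputs of the gate, we require

$$0\leqslant o\leqslant1,\qquad o\geqslant1-o',\qquad o\geqslant1-o'',\qquad o\leqslant2-o'-o''. \tag{4.2}$$

A vertex and its code satisfy (4.1). Boolean inputs and the true gate values satisfy (4.2).

**Lemma 4.2.** (i) *Let $y=\sum_\nu\mu_\nu y^\nu$ be a convex combination, and let (4.1) hold. If the vertices with a given value of the $j$-th bit have total weight at least $1-\eta$, then $\sigma_j$ is within $2^{\ell+1}\eta$ of that value.*

(ii) *If the inputs of an attached circuit with $N$ gates are within $\eta$ of a Boolean string, then its output variable is within $2^N\eta$ of the true output on that string.*

*Proof.* On $K$ one has $0\leqslant\Delta_j^\pm\leqslant2^{\ell+1}$. The function $\Delta_j^-$ vanishes at vertices with bit $1$, and $\Delta_j^+$ vanishes at vertices with bit $0$. This gives (i). By (4.2), each gate at most doubles the error, which gives (ii). ∎

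For a circuit with $N$ gates we put $\varepsilon=2^{-(N+\ell+4)}$. Errors of at most $2\varepsilon$ in the vertex weights and in any further inputs then change the output by at most $1/4$.

## 5. Recession Cones with Two Generators

**Theorem 5.1.** *For problems satisfying* (H) *with $0^+D=\operatorname{cone}\{u,u'\}$, deciding whether $E$ is connected is NP-complete. Membership in NP holds with $m$ part of the input, and hardness holds for $m=4$.*

*Proof of membership.* By Lemma 2.1(ii), we must decide connectedness of $B$. The cases in which the cone is trivial or a ray are already settled. If it is a line, every $b_i$ vanishes on it, and (2.3) shows that $B$ is $D$ or empty. So assume that $u,u'$ are independent, and put $\omega(\lambda)=\langle M(\lambda)u,u'\rangle$.

*Case 1: $\omega\equiv0$.* The linear forms given by $a_i$ and $b_i$ are then dependent on the span of $u,u'$. On this span, $G_i(x,v)=\gamma_i(x)l_i(v)$ with $\gamma_i$ affine and $l_i$ linear.

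By (2.3), $x\in B$ exactly when the intervals $\{v\in[u,u']:\gamma_i(x)l_i(v)\leqslant0\}$ have empty intersection. This happens exactly when two of them, possibly equal, are disjoint. Indices with $\gamma_i(x)=0$ can be discarded. Thus $B$ is a union of $O(m^2)$ computable sets of the form $\{x\in D:\pm\gamma_i(x)>0,\ \pm\gamma_j(x)>0\}$. These are convex and relatively open, and their intersection graph is found by linear programming.

*Case 2: $\omega\not\equiv0$.* Let

$$\Gamma=\{(x,\lambda)\in D\times\Lambda:G_\lambda(x,u)>0,\ G_\lambda(x,u')>0\}.$$

By (2.3) and the minimax theorem, the projection of $\Gamma$ to $D$ is $B$. Let $\Lambda^0$ be its projection to $\Lambda$. Both projections are open maps with convex fibers, so $\chi(B)=\chi(\Gamma)=\chi(\Lambda^0)$.

Suppose that $\omega$ takes a positive value on $\Lambda$, and put $\Lambda^+=\{\lambda\in\Lambda:\omega(\lambda)\geqslant0\}$. This polytope has at most $m^2$ vertices. In the spirit of [13, Lemma 3.2], associate with each vertex $\pi$ the set

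$$U_\pi=\{\lambda\in\Lambda^0\cap\Lambda^+:\ G_\lambda(x,u)>0\text{ and }G_\pi(x,u)>0\text{ for some }x\in D\}.$$

By linearity in $\lambda$, these sets form a relatively open cover of $\Lambda^0\cap\Lambda^+$.

We claim that $U_\pi$ is connected. Replacing $x$ by $x+\rho u$ preserves $G_\lambda(x,u)$ and adds $\rho\,\omega(\lambda)$ to $G_\lambda(x,u')$. Hence, whenever $G_\pi(x,u)>0$, the convex set

$$\{\lambda\in\Lambda:\omega(\lambda)>0,\ G_\lambda(x,u)>0\}$$

lies in $U_\pi$. Any two such sets meet near $\pi$, and their union is dense in $U_\pi$. This proves the claim. It also shows that $U_\pi\neq\emptyset$ exactly when $G_\pi(\cdot,u)$ is positive somewhere on $D$, which can be tested by linear programming.

If $\omega$ takes a negative value, cover $\Lambda^0\cap\{\omega\leqslant0\}$ in the same way, with $u'$ in place of $u$. The one or two halves so covered are closed in $\Lambda^0$ and exhaust it. Therefore $\Lambda^0$ is connected exactly when the intersection graph of all the nonempty covering sets is connected.

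It remains to certify the edges of a spanning tree. Once the witnesses $x$ are fixed, membership of $\lambda$ in two covering sets imposes at most eight linear inequalities on $\lambda$. By Carathéodory's theorem, we may take $\lambda$ with at most nine nonzero coordinates. Guess these positions, and replace each condition "$>0$" by "$\geqslant\eta$" with a parameter $\eta>0$. The witnesses now solve a linear system with at most ten parameters. Guess a basis, and use (R1) to check that it is feasible at some admissible parameter value.

*Proof of hardness.* Given a circuit with $\ell$ inputs, attach it to the variables (4.1) and fix its output to $1$. Let $Q$ be the resulting polytope. If the circuit is satisfiable, then $h=p^2$ at some point of $Q$.

Conversely, suppose that $h-p^2<\varepsilon$ at a point of $Q$ with $y=\sum_\nu\mu_\nu y^\nu$. We have $h-p^2=\sum_\nu\mu_\nu(\nu-p)^2$. Apart from one nearest element, all elements of $Z$ are at distance at least $1$ from $p$. So that element has weight greater than $1-\varepsilon$, and its code satisfies the circuit by Lemma 4.2.

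If $Q$ is empty, replace it by a point and set $p=1$, $h=2$. In all cases, the circuit is satisfiable exactly when $h-\varepsilon<p^2$ somewhere on $Q$.

On $D=Q\times\{(w_0,w_1):w_0\geqslant2,\ w_1\geqslant1\}$, put $s=w_1/w_0$ and minimize

$$-s,\qquad \phi_1=\frac{w_1-p}{w_0-1},\qquad \phi_2=\frac{w_1+h-\varepsilon}{w_0+p},\qquad \phi_3=\frac{w_1+1}{w_0}.$$

The recession directions of a section are the vectors $(v_0,v_1)\geqslant0$ with $sv_0\leqslant v_1\leqslant v_0\min_j\phi_j$. Since $\phi_3>s$, we get $B=\{\phi_1<s\}\cup\{\phi_2<s\}$. Outside $B$, the direction $(1,s)$ increases no criterion and decreases $\phi_3$. Thus (H) holds.

The two sets forming $B$ are $\{s<p\}$ and $\{s>(h-\varepsilon)/p\}$. The coordinates $s$ and $w_0-\max\{2,1/s\}$ identify $D$ with $Q\times(0,\infty)\times\mathbb R_+$, so both sets are nonempty, relatively open and connected. They meet exactly when the circuit is satisfiable. ∎

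## 6. Recession Cones with Three Generators

**Theorem 6.1.** *Fix $m\geqslant12$. For problems whose recession cone is generated by three vectors, deciding whether $E$ is connected is PSPACE-complete, and so is deciding whether $E^w$ is connected. Hardness holds even if* (H) *is satisfied and $D$ is the product of a polytope and a translate of $\mathbb R^3_+$.*

We reduce from graphs with $2^{\ell+1}$ layers ($\ell\geqslant2$) of five nodes each. Edges join only consecutive layers, and adjacency is given by a circuit.

**Lemma 6.1.** *Connectedness of such graphs is PSPACE-hard.*

*Proof.* We use Barrington's construction [3], as applied by Cai and Furst [5]. From a quantified Boolean formula one obtains, in polynomial time, a circuit that lists an exponentially long sequence of permutations of five symbols. Their product is a $5$-cycle if the formula is true, and the identity otherwise.

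Pad the sequence with identities and use it as matchings between consecutive layers. Add one layer at each end. In each of the two end gaps, join the fifth nodes to each other, and join all of the first four nodes on one side to all of the first four on the other.

If the product is the identity, the fifth strand is a separate component. If it is a $5$-cycle, the fifth strand ends among the first four nodes, and the graph is connected. ∎

**The polytope.** Fix such a graph. Name its nodes $(\nu,j)$, with $1\leqslant j\leqslant5$ in odd layers $\nu$ and $6\leqslant j\leqslant10$ in even layers.

Take two copies $y,y'$ of $K$, with their variables (4.1). The vertex $y^\nu$ stands for layer $\nu$ in the first copy and for layer $\nu+1$ in the second. Add $\kappa\in\mathbb R^{10}_+$ with

$$\kappa_1+\dots+\kappa_5=\kappa_6+\dots+\kappa_{10}=1.$$

Two codes and a Boolean $\kappa$ specify one odd node and one even node. Attach a circuit that outputs $0$ exactly when these nodes lie in consecutive layers and are not adjacent. Fix its output to $1$, and call the resulting polytope $Q$.

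A point of $Q$ formed from two vertices, a Boolean $\kappa$ and the true gate values *represents* the two nodes it specifies. Every node has a representing point, since it can be paired with a distant node. Adjacent nodes have a common representing point.

Put

$$(p_j,h_j)=\begin{cases}(p(y),\,h(y)),& j\leqslant5,\\ (p(y')+1,\ h(y')+2p(y')+1),& j>5,\end{cases}\qquad \gamma_j=h_j+\tfrac34-\kappa_j-\varepsilon .$$

For $\zeta\in Q$ and $\theta>0$, define $\psi_j(\zeta,\theta)=\theta^2-2p_j\theta+\gamma_j$. Write the point of the relevant copy of $K$ as a convex combination of vertices, with weights $\mu_\nu$ indexed by layers. Lemma 4.1 gives

$$\psi_j(\zeta,\theta)=\sum_\nu\mu_\nu(\theta-\nu)^2+(1-\kappa_j)-\tfrac14-\varepsilon. \tag{6.1}$$

Let $W=\{(\zeta,\theta)\in Q\times(0,\infty):\min_j\psi_j(\zeta,\theta)<0\}$.

**Claim 1.** *The set $W$ has as many components as the graph. Moreover, for each $(\zeta,\theta)\in W$, the functions $\psi_j(\cdot,\theta)$ that are negative at $\zeta$ have a common minimizer on $Q$.*

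*Proof.* If $\psi_j<0$, then $\kappa_j>1/2$, and $|\theta-\nu|<1/2+\varepsilon$ for a layer $\nu$ of the corresponding parity. So $W$ is the union of the relatively open sets

$$W_{\nu,j}=\{(\zeta,\theta):\psi_j(\zeta,\theta)<0,\ |\theta-\nu|<1\},$$

indexed by the nodes. Distinct nodes of the same parity give disjoint sets.

For $|\theta-\nu|<1$, any point $\zeta^*$ representing $(\nu,j)$ minimizes the affine function $\psi_j(\cdot,\theta)$, with value $(\theta-\nu)^2-1/4-\varepsilon$. Thus each point of $W_{\nu,j}$ is joined within this set, by a segment, to the interval $\{\zeta^*\}\times\{\theta:(\theta-\nu)^2<1/4+\varepsilon\}$. Hence $W_{\nu,j}$ is nonempty and connected. The sets of adjacent nodes meet: take a common representing point and $\theta$ midway between the layers.

Conversely, let $(\zeta,\theta)\in W_{\nu,j}\cap W_{\nu',j'}$, with $\nu,\nu'$ of different parity. Both layers are within $1/2+\varepsilon$ of $\theta$. Hence $|\nu-\nu'|=1$ and $(\theta-\nu)^2>1/4-\varepsilon$. For every other layer with the parity of $\nu$, the squared distance to $\theta$ exceeds $(\theta-\nu)^2+1$. So (6.1) gives

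$$(1-\mu_\nu)+(1-\kappa_j)<2\varepsilon,$$

and the same holds for $(\nu',j')$. By Lemma 4.2, the circuit has true output $1$ on these nodes, so they are adjacent.

Thus the intersection graph of the sets $W_{\nu,j}$ is the given graph. A point of $W$ lies in at most two of these sets, and a point representing the corresponding nodes is the required minimizer. ∎

**The problem.** Let $D=Q\times\{w\in\mathbb R^3:w_0\geqslant2,\ w_1\geqslant1,\ w_2\geqslant0\}$. We minimize the twelve criteria

$$-s=-\frac{w_1}{w_0},\qquad t=\frac{w_1+w_2}{w_0-1},\qquad \phi_j=\frac{w_1+\gamma_j}{w_0+w_2+2p_j}\quad(j=1,\dots,10).$$

On $D$ we have $0<s<t$. For $x=(\zeta,w)\in D$, put

$$\theta=\frac{s}{1+t-s},\qquad v=(1,\,s,\,t-s),\qquad \Psi_j=\theta(t-\theta)+\psi_j(\zeta,\theta).$$

Then $0<\theta<t$ and $v>0$. Since $w_0+w_2=w_0(1+t-s)-t$, we have $w_1-\theta(w_0+w_2)=\theta t$. This gives the key identity

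$$\phi_j-\theta=\frac{\Psi_j}{w_0+w_2+2p_j}. \tag{6.2}$$

Moving $w$ along $v$ preserves $s,t,\theta$ and all $\Psi_j$, and it increases the denominators in (6.2).

**Claim 2.** *Condition* (H) *holds, and the map $x\mapsto(\zeta,\theta)$ induces a bijection between the components of $E$ and those of $W$.*

*Proof.* The recession directions of $S(x)$ are the vectors $u\in\mathbb R^3_+$ with

$$u_1\geqslant su_0,\qquad u_1+u_2\leqslant tu_0,\qquad u_1\leqslant\phi_j(u_0+u_2)\ \text{ for all }j. \tag{6.3}$$

For $u\ne0$, the first two inequalities imply $u_0>0$ and $u_1/(u_0+u_2)\geqslant\theta$, with equality exactly for the positive multiples of $v$. Hence $B=\{x:\min_j\Psi_j<0\}$.

If $x\notin B$, all $\Psi_j$ are nonnegative, and $\Psi_j>0$ for any $j$ with $\kappa_j\leqslant1/5$. Moving along $v$ shows that $x\notin E$. This proves (H).

Since $s=\theta(1+t)/(1+\theta)$, the coordinates

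$$\big(\zeta,\ \theta,\ t-\theta,\ w_0-\max\{2,\,1/s,\,t/(t-s)\}\big)$$

identify $D$ with $Q\times(0,\infty)^2\times\mathbb R_+$. In these coordinates, $B$ is given by $t-\theta<-\theta^{-1}\min_j\psi_j$. So $B$ is homeomorphic to $W\times(0,1)\times\mathbb R_+$, and Lemma 2.1(ii) completes the proof. ∎

**Claim 3.** $\chi(E^w)=\chi(E)$.

*Proof.* We show that $x\mapsto(\zeta,\theta)$ sends $E^w$ into $W$, and that every component of $E^w$ meets $E$. By Claim 2, these facts give $\chi(E^w)\geqslant\chi(E)$ and $\chi(E^w)\leqslant\chi(E)$, respectively.

A point $x\in E^w\cap B$ is sent into $W$, and its section joins it to $E$ within $E^w$. Now let $x=(\zeta,w)\in E^w\setminus B$, and put $J=\{j:\Psi_j(x)=0\}$.

There is $j\in J$ for which $\zeta$ minimizes $\psi_j(\cdot,\theta)$. Suppose not. Since $\psi_j<0$ for $j\in J$, Claim 1 supplies $\zeta^*$ making all these $\psi_j$ strictly smaller; if $J=\emptyset$, take $\zeta^*=\zeta$. By (6.2), for large $\rho$ the point $(\zeta^*,w+\rho v)$ has the same $s,t$ as $x$ and smaller values of all ten $\phi_j$. A small further step in the direction $(0,1,-2)$ also improves $-s$ and $t$. This contradicts $x\in E^w$.

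Fix such a $j$. In particular, $(\zeta,\theta)\in W$. Consider the subproblem with criteria $(-s,t,\phi_j)$, and denote its sections by $S'$. Keeping $s,t,\theta$ at their values at $x$, we have for every $(\zeta',w')\in D$

$$\begin{aligned}&(1+\theta)(sw_0'-w_1')+\theta\big[w_1'+w_2'-t(w_0'-1)\big]\\&\qquad+\big[w_1'+\gamma_j(\zeta')-\theta(w_0'+w_2'+2p_j(\zeta'))\big]=\theta(t-\theta)+\psi_j(\zeta',\theta)\geqslant0 .\end{aligned}$$

The three summands on the left cannot all be negative. Since $\phi_j(x)=\theta$, this means that $x$ is weakly efficient for the subproblem. So the convex set $S'(x)$ lies in $E^w$. By the computation following (6.3), its recession cone is generated by $v$.

Decreasing $t$ in the coordinates of Claim 2, choose $x^i\to x$ with $\Psi_j(x^i)<0$. Each $S'(x^i)$ is bounded, so it contains an efficient point $\hat x^i$ of the subproblem. The section $S'(\hat x^i)$ is bounded too, so $\Psi_j(\hat x^i)<0$. By (6.2), moving $\hat x^i$ against its own vector $v$ would decrease $\phi_j$ while preserving $s,t$. Hence its $w$-part lies on the boundary of the translated orthant.

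If the sequence $(\hat x^i)$ were unbounded, a limit direction would be a nonzero recession direction of $S'(x)$ with a zero $w$-coordinate. This is impossible because $v>0$. So a subsequence converges to a point of $S'(x)$.

Each $\hat x^i$ lies in $E^w\cap B$, and hence in a component of $E^w$ that meets $E$. There are finitely many such components, and they are closed in $E^w$. One of them contains the limit, and therefore contains $x$. ∎

*Proof of Theorem 6.1.* The construction takes polynomial time. Lemma 6.1 and Claims 1–3 give hardness for $m=12$, and repeating a criterion gives it for larger $m$. Membership is Lemma 2.2. ∎

## 7. Problems with Two or Three Criteria

We now drop both (H) and the restriction on the recession cone.

**Theorem 7.1.** *For each of the sets $E$, $E^w$ and $\operatorname{dom}F$, deciding connectedness is coNP-complete for $m=2$ and PSPACE-complete for every fixed $m\geqslant3$. Counting the components is #P-hard for $m=2$. The hardness assertions hold even when all criteria have the same denominator.*

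We regard a set $A\subset Z^{m-1}$ as a graph in which $\nu$ and $\nu'$ are adjacent if $\|\nu-\nu'\|_\infty\leqslant2$.

**Lemma 7.1.** *Fix $m\geqslant2$. From a circuit recognizing a nonempty set $A\subset Z^{m-1}$, one can construct in polynomial time an LFVO problem with $m$ criteria and a common denominator for which $E=E^w$, and both $E$ and $\operatorname{dom}F$ have as many components as $A$.*

*Proof.* Take $m-1$ copies of $K$ with their variables (4.1). For each set $J$ of at most $m-1$ bit positions, attach a circuit $\Phi_J$ that reads only the bits outside $J$. It outputs $1$ exactly when some choice of the bits in $J$ gives the code of a point of $A$. Add a variable $c\in[0,1]$ bounded above by all these outputs.

Call the resulting polytope $Q=\{\zeta:H\zeta\leqslant e\}$. Every vertex of $K^{m-1}$ lifts to $Q$, and the vertices belonging to $A$ lift with $c=1$. In particular, $Q^+=\{\zeta\in Q:c>0\}$ is dense in $Q$.

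A *cell* is a product of $m-1$ sets, each consisting of one element or two consecutive elements of $Z$. For $\xi\in\mathbb R^{m-1}$, the points of $Z^{m-1}$ nearest to $\xi$ in the Euclidean norm form a cell $V(\xi)$. Every cell arises in this way from its center.

Choose integer points $\xi^1,\dots,\xi^m$ of polynomial size that span a simplex containing $Z^{m-1}$ in its interior. Let $\mathbf p$ be the vector of the functions $p$ on the copies of $K$, and $\mathbf h$ the sum of the functions $h$. Put $\varphi_i=\mathbf h-2\langle\xi^i,\mathbf p\rangle$.

For $\xi=\sum_i\lambda_i\xi^i$, the value of $\sum_i\lambda_i\varphi_i$ at the vertex labeled $\nu$ is $\|\nu-\xi\|^2-\|\xi\|^2$. So its minimizers on $K^{m-1}$ form the face with vertex set $V(\xi)$. For a cell $V$, let $X_V$ be the set of points of $Q^+$ lying over the corresponding face. By density, the set of minimizers on $Q^+$ is $X_{V(\xi)}$.

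We claim that

$$X_V\neq\emptyset\iff V\cap A\neq\emptyset. \tag{7.1}$$

The implication from right to left is clear. By Lemma 4.1, the codes of $V$ are exactly the strings with prescribed bits outside some set $J$, where $|J|\leqslant m-1$. By Lemma 4.2 with $\eta=0$, these bits and the output of $\Phi_J$ are forced over the face. If $V\cap A=\emptyset$, that output is $0$, and so $c=0$. This proves (7.1).

Now apply the Charnes–Cooper substitution [6]. Let

$$D=\{(z,\tau):Hz\leqslant\tau e,\ c(z)=1,\ \tau\geqslant1\},\qquad f_i(z,\tau)=\varphi_i(z/\tau).$$

The map $(z,\tau)\mapsto z/\tau$ is a homeomorphism of $D$ onto $Q^+$, and we identify the two sets. All criteria have denominator $\tau$. Hence $\sum_i\lambda_if_i$ is linear fractional, and by (2.1) its set of minimizers is $F(\lambda)$. Thus $F(\lambda)=X_{V(\xi)}$. Centers of cells correspond to positive weights, so $E=E^w=\bigcup_VX_V$.

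The sets $X_V$ are convex and closed in $Q^+$. By (7.1), two of them meet exactly when their cells share a point of $A$. Two points of $A$ are adjacent exactly when they lie in a common cell. This proves the assertion about $E$.

Finally, $\operatorname{dom}F$ corresponds to the union, over $\nu\in A$, of the closed convex sets $\{\xi:\nu\in V(\xi)\}$ within the simplex. Two of these meet exactly when the points are adjacent. ∎

The next lemma uses the classical translation of formulae into series-parallel networks; see [1] for related results on grid reachability. We arrange the networks so that no part is cut off from both terminals.

**Lemma 7.2.** *Connectedness of a nonempty set $A\subset Z^2$ given by a circuit is PSPACE-hard.*

*Proof.* Rescale the grid to unit spacing. A *board* of side $L$ is a subset of $\{1,\dots,L\}^2$ that contains the first and last columns, and in which every point is connected to one of them. To each closed prenex Boolean formula with $k$ quantifiers we assign a board of side $2^{k+2}-1$ that is connected exactly when the formula is true.

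For $k=0$, use the full $3\times3$ square if the formula is true, and omit its middle column otherwise. For $k>0$, let $X,Y$ be the two instances of the formula obtained by fixing the first variable. Put

$$(X_1,X_2,X_3,X_4)=\begin{cases}(X,\neg Y,Y,Y)&\text{if the first quantifier is }\forall,\\(X,Y,Y,\neg Y)&\text{if it is }\exists.\end{cases}$$

Place their boards, of side $L$, in the corners of a square of side $2L+1$, with $X_1,X_2$ on the left. Fill in the first, middle and last columns.

One of $Y,\neg Y$ is true, so the middle column is connected to an outer column. Thus we obtain a board. It is connected exactly when $(X_1\vee X_2)\wedge(X_3\vee X_4)$ holds. This expression equals $X\wedge Y$ in the first case and $X\vee Y$ in the second. Membership of a given point is decided in polynomial time by descending through the $k$ levels. ∎

For $m=2$, identify $\Lambda$ with $[0,1]$ and put $\delta(\lambda)=\inf\{\|x\|_\infty:x\in F(\lambda)\}$, with $\inf\emptyset=\infty$. The following lemma says exactly when the image of a segment is disconnected.

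**Lemma 7.3.** *Let $m=2$, and let $I\subset[0,1]$ be an interval. Then $F(I)$ is disconnected if and only if there are $\alpha<\beta$ in $I\cap\operatorname{dom}F$ with $\sup_{[\alpha,\beta]}\delta=\infty$.*

*Proof.* If the supremum is finite, intersecting the values of $F$ with a large ball gives an upper semicontinuous multifunction on $[\alpha,\beta]$ with nonempty convex values. Its image is connected [18] and meets each of the convex sets $F(\lambda)$. So $F([\alpha,\beta])$ is connected. If this holds for all pairs, then $F(I)$ is connected.

Suppose that the supremum is infinite. Since $F$ is semialgebraic, $\delta$ has one-sided limits in $[0,\infty]$. Since the graph is closed, these limits are infinite at points outside $\operatorname{dom}F$. By compactness and symmetry, we may therefore assume that $\delta(\lambda)\to\infty$ as $\lambda\downarrow\lambda_0$, for some $\lambda_0\in[\alpha,\beta)$.

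Then $F([0,\lambda_0])$ and $F((\lambda_0,1])$ are closed. They are disjoint: by linearity in $\lambda$, a common point would belong to $F(\lambda)$ for all $\lambda$ slightly larger than $\lambda_0$. They cover $F(I)$, and both meet it. ∎

*Proof of Theorem 7.1.* For $m\geqslant3$, apply Lemma 7.1 to $A\times\{1\}^{m-3}$, with $A$ as in Lemma 7.2, and use Lemma 2.2.

Let $m=2$. Given a Boolean formula, number its assignments $1,2,\dots$, and put

$$A=\{1\}\cup\{4i+1:\text{the $i$-th assignment is satisfying}\}.$$

The number of components is one more than the number of satisfying assignments. So Lemma 7.1 gives coNP-hardness and #P-hardness.

It remains to certify disconnectedness. By (2.2) and the Farkas lemma, the statement that $F(\lambda)$ has no point with $\|x\|_\infty\leqslant\rho$ is equivalent to solvability of a linear system with coefficients affine in $(\lambda,\rho)$. There are finitely many bases. Thus $\sup_{[\alpha,\beta]}\delta=\infty$ exactly when one basis of this system is feasible at points $(\lambda,\rho)$ with $\lambda\in[\alpha,\beta]$ and $\rho$ arbitrarily large.

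Guess this basis, together with bases of (2.2) at $\alpha$ and at $\beta$. The condition of Lemma 7.3 becomes a sentence in four real variables, which (R1) decides in polynomial time. Take $I=(0,1)$ for $E$ and $I=[0,1]$ for $E^w$. For $\operatorname{dom}F$, certify in the same way that (2.2) is solvable at $\alpha$ and $\beta$ and unsolvable at a point between them. ∎

*Example 7.1.* Let $m=2$ and $\ell=n\geqslant2$. In the proof of Lemma 7.1, take simply $Q=K$ and $c=(1+y_1)/2$. Then (7.1) holds with $A=\{\nu:y_1^\nu=1\}$. The feasible set is given, in the $n$ variables $\tau,z_2,\dots,z_n$, by

$$\tau\geqslant1,\qquad |z_j|\leqslant z_{j-1}+2^{j-1}\tau\quad(j=2,\dots,n),\qquad\text{where } z_1=2-\tau.$$

List the values $y_1^\nu$ in order of increasing $\nu$. For $n=2$ the list is $1,-1,-1,1$. Increasing $n$ by one replaces the list by its reversal followed by itself. So in general it consists of $2^{n-2}$ copies of this block, and

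$$\chi(E)=\chi(E^w)=\chi(\operatorname{dom}F)=2^{n-2}+1 .$$

Thus (1.1) fails with two criteria, three variables and five constraints. The example also gives negative answers to Questions 1 and 2 of [13]. It shows that the exponential growth in $n+r$ of the upper bound quoted in Sec. 1 cannot be avoided.

## 8. Concluding Remarks

The estimates proposed in [13] hold under the assumption on the recession cone made there, and they fail in general. With three generators, or with three criteria, connectedness is as hard as any problem solvable in polynomial space. Unless NP equals PSPACE, neither connectedness nor disconnectedness can then be characterized by certificates checkable in polynomial time.

The polynomial algorithm for one generator and the NP upper bound for two generators concern $E$ and use (H). We have not determined the complexity of these two cases without (H), nor the corresponding complexity for $E^w$. It is also open how far the number twelve in Theorem 6.1 can be reduced.
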